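# Minimax Covariate-Adaptive Randomization for Multi-arm Trials with High-dimensional Spherical Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* With a fixed number of covariates and a correct working model, covariate-adaptive randomization (CAR) adds nothing to covariate adjustment at first order. We determine exactly what it adds when the number $p$ of covariates is large. The covariates are spherically symmetric, and outcomes are restricted only by bounds on the variances of their linear projections and residuals. We minimize the worst-case mean squared error, averaged over treatment contrasts, over all estimators and all sequential designs, including designs that use earlier outcomes. The limit is found in two regimes. In the first there are $J\to\infty$ arms of $m\to\infty$ patients each, the slopes may differ between arms, and $p$ is proportional to $m\log J$. Here no adjustment improves on the raw means in worst-case risk under complete randomization, whereas CAR approaches oracle precision as the proportionality constant decreases. In the second there are two or three arms with a common linear projection, and $p$ is proportional to the sample size. Here the result covers every strength of the biased coin. In both regimes the optimum is attained by an explicit minimization rule, with no assumption that the outcome regression is linear.

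## 1 Introduction

Baseline covariates can be used twice in a clinical trial: to allocate patients (Pocock and Simon, 1975) and to adjust the analysis. Yi and Xia (2025) study both uses in seamless phase II/III trials, in which a multi-arm stage is followed by a two-arm stage. They decompose the variance into a baseline term, a term due to adjustment and a term due to CAR, and observe that the last term vanishes under a correct working model. Related results show that, in fixed dimension, flexible adjustment attains the efficiency bound and balancing cannot improve it (Armstrong, 2022; Bannick et al., 2023).

Yi and Xia name high-dimensional covariates as an open direction. In that setting the regression function cannot be learned accurately, so the design may contribute something that the analysis cannot replace. We ask how large that contribution can be, which design delivers it, and how it depends on the number of arms.

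Sequential allocation aimed at the variance of an adjusted estimator goes back to the one-step rules of Begg and Iglewicz (1980) and Atkinson (1982). The closest work to ours is Bhat et al. (2020). They solve a dynamic program for two arms and elliptical covariates under a linear model, with the population covariance matrix replacing the sample covariance matrix. That replacement changes the criterion at first order when $p$ is proportional to the sample size. Kasy (2016), Kallus (2018) and Harshaw et al. (2024) relate design to posterior variance, minimax variance and ridge regression when all covariates are seen in advance. Recently, Tao and Zhang (2026) have studied CAR procedures with a diverging number of covariates, and Cytrynbaum (2026) has obtained minimax rates that apply to all designs. We know of no earlier exact minimax constant over sequential designs and estimators in high dimension.

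Misspecification is a further obstacle. In fixed dimension, minimization can increase the imbalance of features that it does not target (Zhao et al., 2024). Optimality under a linear model therefore need not carry over to other outcomes.

For spherical covariates we obtain three results. First, we find the exact minimax risk with a growing number of equally sized arms. The critical dimension is $m\log J$, which exceeds the number of patients in an arm by an unbounded factor. Second, we find the exact minimax risk with two or three arms and a common linear projection. These are the numbers of arms in the two stages simulated by Yi and Xia. Third, the optimal procedures attain these risks under arbitrary nonlinearity and heteroscedasticity of the residuals.

Section 2 sets out the framework, and Section 3 gives the designs and theorems. Section 4 evaluates special cases, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

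### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A term is $o_1(b_n)$ if its expected norm is $o(b_n)$. Constants $C$ do not depend on $n$.

There are $J=K+1$ arms, labelled $0,\dots,K$. The matrix $\Pi$ projects $\mathbb R^J$ onto the vectors with sum zero. Let $a_0,\dots,a_K\in\mathbb R^K$ be unit vectors forming a regular simplex, so that $\sum_ka_k=0$ and $\sum_ka_ka_k^\top=(J/K)I$. For $Z\sim N(0,I_K)$ put
$$\kappa_K=K^{-1/2}\,\mathbb E\max_k a_k^\top Z;\qquad \kappa_1=\sqrt{2/\pi},\quad \kappa_2=\frac{3\sqrt3}{4\sqrt\pi}.$$

## 2 Multi-arm trials with CAR

### 2.1 An overview of the procedure

Patients $i=1,\dots,n$ arrive in order. Patient $i$ presents covariates $x_i\in\mathbb R^p$, is assigned at once to an arm $T_i$, and yields the outcome $Y_i=Y_i(T_i)$. We put $m=n/J$ and $\mu_k=\mathbb EY(k)$.

### 2.2 Covariate-adaptive randomization

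A *design* chooses $T_i$ from $x_i$, external randomization, and the history $\mathcal F_{i-1}$ of earlier covariates, assignments and outcomes. It may, for example, learn a prognostic score during the trial and balance that score. *Complete randomization* (CR) is a uniformly random partition into $J$ arms of size $m$.

### 2.3 Estimation and risk

Let $\sigma^2$ be the bound on residual variance specified below. The normalized risk of an estimator is
$$\mathcal R=\frac{m}{K\sigma^2}\,\mathbb E\|\Pi(\hat\mu-\mu)\|^2 .$$
This is the mean squared error of $\hat\mu_k-\hat\mu_l$, averaged over pairs of arms and divided by $2\sigma^2/m$. An oracle who subtracts the true linear covariate effects under CR has worst-case risk one. We call the reciprocal of the limiting worst-case risk the *efficiency*.

## 3 Theoretical property

**Assumption 1 (Data-generating process).** The vectors $(x_i,Y_i(0),\dots,Y_i(K))$ are i.i.d., and $x$ is uniform on the sphere of radius $\sqrt p$. For fixed $\sigma,r>0$, the linear projections
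$$Y(k)=\mu_k+\beta_k^\top x+e_k,\qquad \mathbb Ee_k=0,\quad \mathbb E(xe_k)=0,$$
satisfy $\|\beta_k\|\le r$ and $\mathbb Ee_k^2\le\sigma^2$. We put $\lambda=\sigma^2/r^2$.

The residual $e_k$ may depend on $x$ in any way, so binary and count outcomes are included. Gaussian and other continuous elliptical covariates with known centre and shape reduce to this case by standardizing and rescaling to length $\sqrt p$. The discarded radius is independent of $x$. It acts as external randomization in our lower bounds and is absorbed in $e_k$ in our upper bounds.

**Assumption 2 (Asymptotic regimes).** For a fixed $\gamma\in(0,\infty)$, one of the following holds.

- **(M) Many arms.** $J\to\infty$, $m\to\infty$ and $p/(2m\log J)\to\gamma$. Designs assign exactly $m$ patients to each arm. Put $\kappa=1$ and $\chi=0$.
- **(F) Few arms.** $J$ is fixed, $n\to\infty$, $p/n\to\gamma$ and $\beta_0=\dots=\beta_K$. For a fixed $\eta\in(0,1]$ and every $i>J$, each arm has probability at least $(1-\eta)/J$ given $\mathcal F_{i-1}$ and $x_i$. Put $\kappa=\eta\kappa_K$ and $\chi=1$.

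The choice $\eta=1$ leaves the design unrestricted. Let $\mathcal R_n^*$ be the infimum, over the permitted designs and all estimators, of the supremum of $\mathcal R$ over the permitted distributions.

One construction gives the answer in both regimes. Let $w_*$ be the unique root in $(0,1)$ of
$$\frac{\gamma w}{1-w}-\chi w=\gamma\lambda .$$
Put $H(s)=1+2\kappa s+s^2$. For $c>0$ and $0\le s\le c$, define
$$\varphi(s)=w_*\exp\int_s^c\frac{2\kappa+2(1-\chi)v}{H(v)}\,dv,\qquad t(s)=\frac{\gamma}{\varphi(s)H(s)}\int_0^s\frac{2v\,\varphi(v)}{\{1-\varphi(v)\}^2}\,dv .$$

**Proposition 1 (The efficiency curve).** *There is a smallest $c>0$ with $\varphi(0)<1$ and $t(c)=1$. For this $c$, the function $t(s)$ has an increasing inverse $s(t)$ on $[0,1]$. Put*
$$w(t)=\varphi(s(t)),\qquad \zeta(t)=\frac{\gamma w}{1-w}-\chi tw,\qquad D(t)=\frac{\gamma}{(1-w)^2}-\chi t .$$
*Then $D>0$, $\zeta(1)=\gamma\lambda$, and*
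$$(s^2)'=H(s)/D,\qquad \zeta'=-w(1+\kappa/s).\tag{3.1}$$
*Moreover,*
$$\mathcal E:=\int_0^1w(1+\kappa s)\,dt=\gamma\lambda c^2+\gamma\int_0^c\frac{2v\,\varphi(v)^2}{\{1-\varphi(v)\}^2}\,dv.\tag{3.2}$$

These deterministic functions specify two procedures.

**Procedure M (time-weighted minimization).** Divide the patients into $m$ consecutive blocks of size $J$. Each arm receives one patient from each block. Block $j$ has weight $\omega_j=\omega(j/m)$, where $\omega=w(1+s)$.

Arm $k$ keeps a running sum $S_k$, initially zero, and a direction $v_k=S_k/\|S_k\|$. The initial directions are independent and uniform. Let $\mathcal C_k=\{x:v_k^\top x\le-u\}$, where $u$ is chosen so that this cap has probability $\pi_J=(\log J)^2/J$. If $\mathcal O$ is the set of arms still open in the current block, put
$$g(x)=\frac{\#\{k\in\mathcal O:x\in\mathcal C_k\}}{|\mathcal O|\,\pi_J}.$$
This is a density relative to the uniform law. For a patient in block $j$ with covariates $x$:

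1. Set $\tilde x=x$ with probability $\min\{1,g(x)\}$. Otherwise draw a substitute $\tilde x$ from the density proportional to $(g-1)_+$.
2. Assign the patient to a uniformly chosen open arm $k$ with $\tilde x\in\mathcal C_k$.
3. Add $\omega_j\tilde x$ to $S_k$.

Estimate $\mu_k$ by the $\omega$-weighted mean of the outcomes in arm $k$. Substitutes are used for a vanishing fraction of patients, and they affect only the allocation.

**Theorem 2 (Many arms).** *Under Assumptions 1 and 2(M), $\mathcal R_n^*\to1/\mathcal E$. Procedure M attains this limit.*

**Procedure F (ridge minimization).** Assign the first $J$ patients to distinct arms in random order. For $i>J$, put $z_i=n\zeta(i/n)$ and
$$B_i=\Big(\sum_{j<i}x_jx_j^\top+z_iI\Big)^{-1}\sum_{j<i}x_ja_{T_j}^\top,\qquad V_i=B_i(B_i^\top B_i)^{-1/2}.$$
With probability $\eta$, choose the arm that minimizes $a_k^\top V_i^\top x_i$. Otherwise choose an arm uniformly. Estimate $\mu$ by minimizing
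$$\sum_i(Y_i-\mu_{T_i}-\beta^\top x_i)^2+z_n\|\beta\|^2$$
over $(\mu,\beta)$.

**Theorem 3 (Few arms).** *Under Assumptions 1 and 2(F), the worst-case risk of Procedure F is at most $1/\mathcal E+o(1)$. If $J\in\{2,3\}$, then $\mathcal R_n^*\to1/\mathcal E$.*

**Corollary 4 (Comparison with complete randomization).** *Under Assumptions 1 and 2:*

1. *Under CR, every estimator has worst-case risk at least $1/w_*-o(1)$.*
2. *We have $w_*<\mathcal E<1$.*
3. *In regime (M), $w_*=\sigma^2/(\sigma^2+r^2)$, which is the efficiency of the raw means. Furthermore, $\mathcal E\to1$ as $\gamma\downarrow0$, and $\mathcal E\to w_*$ as $\gamma\to\infty$.*
4. *In regime (F), $1-w_*\sim\gamma$ and $1-\mathcal E\sim\gamma^2/(4\kappa^2)$ as $\gamma\downarrow0$.*

**Remark 1.** Neither procedure uses outcomes for allocation, although the lower bounds allow this. Wherever the theorems give the minimax limit, learning a prognostic score during the trial cannot improve that limit.

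**Remark 2.** Procedure M treats the arms symmetrically. Given all patient data, each patient therefore enters each arm with probability $1/J$. Its estimator is exactly unbiased for i.i.d. patients, even if their covariates are not uniform on the sphere.

## 4 Application to important designs

The decimals in this section are evaluations of (3.2), not simulation results.

### 4.1 A two-arm confirmatory stage

Suppose that $p=n/2$, $r=\sigma$ and $\eta=1$. Under CR, no analysis has efficiency above $w_*=2^{-1/2}\approx0.71$. The optimal design has efficiency $\mathcal E\approx0.93$.

For a biased coin with probability $b>1/2$, take $\eta=2b-1$. For small $\gamma$, the lost fraction of information then falls from about $\gamma$ to about $\pi\gamma^2/\{8(2b-1)^2\}$.

### 4.2 A screening stage with many arms

In regime (M), $\varphi(s)=\varphi(0)/(1+s)^2$, and the integrals are elementary. Put $b=\sqrt{\varphi(0)}$, $y=b/\sqrt{w_*}$ and $\Lambda=(\operatorname{artanh}b-\operatorname{artanh}\sqrt{w_*})/b$. Integration by parts gives
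$$\frac1\gamma=\log\frac{y^2-b^2}{1-b^2}-\Lambda-\frac{y(y-1)}{y^2-b^2},\qquad \mathcal E=\gamma b^2\Big(\Lambda-\frac{y-1}{y^2-b^2}\Big).$$
For $r=\sigma$ and $p=2m\log J$, the limiting efficiency is $0.5$ under CR and about $0.82$ under Procedure M.

The weights $\omega=\varphi(0)/(1+s)$ decrease over time. Early patients count for more because later allocations can offset their covariates.

## 5 Discussion

In the regimes studied here, CAR supplies precision that no analysis can recover after complete randomization. With arm-specific slopes, additional arms help because each patient can be placed where the new covariates best offset the existing imbalance. This resembles the benefit of choice in load balancing (Azar et al., 1999).

Several restrictions remain. The proofs use spherical symmetry, and the procedures require the horizon and the ratio $\lambda$. For a fixed number of arms above three, we prove that $\mathcal E$ is attainable but not that it is optimal. The limit in regime (M) rests on Gaussian extreme values and may be approached slowly. The lower bounds use Gaussian outcomes, so they need not be sharp for binary outcomes alone. Finally, the results concern estimation within one stage. Dunnett and combination tests under these designs would also require a central limit theorem, which we do not prove.

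# Supplementary Material

## S1 Notation and standard facts

The proofs follow a ridge criterion whose penalty moves with time. Moving the argument of a resolvent is familiar from random matrix theory and from the barrier method of Batson et al. (2012). The substitution in Procedure M is a soft-covering coupling in the spirit of Wyner (1975). Lemma 7 adapts the observation that nonlinear components act like noise in high-dimensional kernel matrices (El Karoui, 2010; Ghorbani et al., 2021).

Let $X$ be the $n\times p$ covariate matrix, and let $X_k$ contain its rows in arm $k$. Put $L=\sqrt{2\log J}$. The terminal penalty is $z^*=n\gamma\lambda$ in (F) and $z^*=mL^2\gamma\lambda$ in (M). In both regimes $z^*\sim p\lambda$. Define the *information* by
$$\mathcal I(z)=\begin{cases}\operatorname{tr}\{A^\top(I+XX^\top/z)^{-1}A\}&\text{in (F)},\\[2pt] \sum_k\mathbf 1^\top(I+X_kX_k^\top/z)^{-1}\mathbf 1&\text{in (M)},\end{cases}$$
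where $A$ has rows $a_{T_i}^\top$.

We use four standard facts about $x$ uniform on the sphere of radius $\sqrt p$.

**(a)** We have $\mathbb Exx^\top=I$, and $\operatorname{Var}(x^\top Mx)\le2\operatorname{tr}M^2$ for symmetric $M$. If $f$ is positively homogeneous of degree one and $Z\sim N(0,I_p)$, then $\mathbb Ef(x)=\nu_p\mathbb Ef(Z)$, where $\nu_p=\sqrt p/\mathbb E\|Z\|\to1$.

Even moments of projections of $x$ are at most the Gaussian ones. Thus $\mathbb Ee^{v^\top x}\le e^{\|v\|^2/2}$, and $\mathbb Ee^{\|Px\|^2/4}\le2^{m/2}$ for a projection $P$ of rank at most $m$. Consequently the maximum of $J$ variables of the form $\|Px\|^2$ has $L^2$ norm at most $C(m+\log J)$.

**(b)** A matrix with $N$ independent rows distributed as $x$ has norm exceeding $C(\sqrt N+\sqrt p+y)$ with probability at most $2e^{-y^2}$ (Vershynin, 2018, Theorem 4.6.1).

**(c)** Suppose that $p/n\to\gamma$, $i/n\to t$ and $z/n\to\zeta>0$. Put $G=(\sum_{j<i}x_jx_j^\top+zI)^{-1}$. Then $\operatorname{tr}G\to\tau$ and $n\operatorname{tr}G^2\to-\partial\tau/\partial\zeta$ in probability, where $\tau$ is the positive root of $\gamma=\zeta\tau+t\tau/(1+\tau)$ (Marčenko and Pastur, 1967).

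**(d)** Let $f_\ell$ denote the component of $f\in L^2$ in the spherical harmonics of degree $\ell$. For a Haar orthogonal matrix $O$,
$$\mathbb Ef(Ox)g(Ox')=\sum_\ell\langle f_\ell,g_\ell\rangle P_\ell(x^\top x'/p).$$
Here $P_\ell(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,U)^\ell$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The kernel $P_\ell$ represents $d_\ell^{-1}$ times the projection onto the harmonics of degree $\ell$, whose dimension is $d_\ell$. In particular $d_2\asymp p^2$ (Müller, 1966). The variable in the formula for $P_\ell$ has modulus at most one, so
$$\sup_{\ell\ge j}|P_\ell(\rho)|\le C(|\rho|^j+p^{-j/2}),\qquad j=2,3.\tag{S.1}$$

## S2 Proof of theoretical results

### S2.1 Proof of Proposition 1

The function $\gamma w/(1-w)-\chi w$ is convex, vanishes at zero and diverges at one. Hence $w_*$ exists and is unique. It satisfies $\gamma/(1-w_*)>\chi$.

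The values of $c$ with $\varphi(0)<1$ form an interval $(0,\bar c)$. On this interval $t(c)$ is continuous, and it tends to zero with $c$. If $\bar c<\infty$, then $1-\varphi(v)=O(v)$ at $c=\bar c$, so $t(c)\to\infty$ by monotone convergence. If $\bar c=\infty$, then $\chi=1$, and $\varphi\ge w_*$ gives $\liminf_{c\to\infty}t(c)\ge\gamma/(1-w_*)^2>1$. In either case a smallest root exists.

Since $(\varphi H)'=2\chi s\varphi$, we have $dt/ds=2sD/H$. If $\chi=0$, then $D>0$. If $\chi=1$, then $dD/ds<0$ at every zero of $D$, while $D>0$ at $s=c$. So $D>0$ throughout in this case too. This proves invertibility and the first equation in (3.1). The second follows from
$$\zeta'=Dw'-\chi w=-w(\kappa/s+1-\chi)-\chi w.$$

Finally,
$$w(1+\kappa s)=(\zeta s^2)'+\frac HD(wD-\zeta),\qquad wD-\zeta=\frac{\gamma w^2}{(1-w)^2}.$$
Integrating with $(H/D)\,dt=2s\,ds$ gives (3.2). ∎

By (3.1), $s(t)\asymp\sqrt t$ and $\zeta\ge\gamma\lambda$. The functions $w$ and $w(1+\kappa/s)$ are decreasing and integrable.

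### S2.2 Proof of Theorems 2 and 3

#### S2.2.1 Lemmas

For $r_0<r$, the *Gaussian model* has independent $N(0,\sigma^2)$ residuals and independent priors $\mu\sim N(0,\sigma^2I)$ and $\beta\sim N(0,r_0^2I/p)$. There is one slope in (F), and one for each arm in (M).

**Lemma 1.** *Suppose that a sequence of designs satisfies $\limsup\mathbb E\mathcal I(z^*)/n\le e$ in the Gaussian model for every $r_0<r$. Then every estimator has worst-case risk at least $1/e-o(1)$ under these designs.*

For vectors $y_1,\dots,y_N$ and penalties $z_0\ge\dots\ge z_N>0$, define
$$F_i(z)=\min_B\Big\{\sum_{j\le i}\|y_j-B^\top x_j\|^2+z\|B\|_F^2\Big\}.$$
Put $G_i=(\sum_{j<i}x_jx_j^\top+z_iI)^{-1}$, $B_i=G_i\sum_{j<i}x_jy_j^\top$, $\tilde w_i=(1+x_i^\top G_ix_i)^{-1}$ and $\Delta_i=z_{i-1}-z_i$. In (F), $\mathcal I=F_n$ with $y_i=a_{T_i}$. In (M), $\mathcal I$ is the sum over arms of $F_m$ with $y_i=1$.

**Lemma 2.** *We have $z_i\|B_i\|_F^2\le\sum_{j<i}\|y_j\|^2$. For some $\theta_i\in[(z_i/z_{i-1})^2,1]$,*
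$$F_N(z_N)=\sum_{i=1}^N\big\{\tilde w_i\|y_i-B_i^\top x_i\|^2-\theta_i\Delta_i\|B_i\|_F^2\big\}.$$

**Lemma 3.** *In (M), every design satisfies $\mathbb E\mathcal I(z^*)\le n\mathcal E+o(n)$.*

In (F), take $z_i=n\zeta(i/n)$, and let $w_i,s_i,D_i$ denote values at $t=i/n$.

**Lemma 4.** *In (F), let the $y_i$ be uniformly bounded, $\mathcal F_i$-measurable and of fixed dimension. Then, for every design,*
$$F_n(z^*)=\sum_iw_i\Big\{\mathbb E\big(\|y_i-B_i^\top x_i\|^2\mid\mathcal F_{i-1}\big)-(1+\kappa/s_i)\|B_i\|_F^2\Big\}+o_1(n).$$

The remainders in Lemmas 3 and 4 are uniform over designs and outcome laws. The only property of the history used is that $x_i$ is independent of $\mathcal F_{i-1}$, which also holds in the Gaussian model.

**Lemma 5.** *Under Procedure M, let $x_{kj}$ be the covariates of the patient in arm $k$ and block $j$. Then*
$$\mathbb E\Big\|\sum_j\omega_jx_{kj}\Big\|^2\le mp\{\gamma\lambda^2c^2+o(1)\},\qquad \sum_{j\ne j'}\mathbb E\Big(\frac{x_{kj}^\top x_{kj'}}p\Big)^2=o(m).$$

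**Lemma 6.** *Under Procedure F, $\max_i\mathbb E\|B_i^\top B_i-s_i^2I/K\|\to0$, and $\mathcal I(z^*)=n\mathcal E+o_1(n)$.*

Let $C_\ell$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $P_\ell(x_i^\top x_j/p)$.

**Lemma 7.** *Suppose that the assignments and the weights $W\in\mathbb R^n$ do not use outcomes. Suppose also that $(XO,T,W)$ has the law of $(X,T,W)$ for every orthogonal $O$. Let $W^k$ be $W$ with the entries outside arm $k$ set to zero. If the slopes are common, or $W$ is supported on one fixed arm, then*
$$\mathbb E\Big\{\sum_iW_i(Y_i-\mu_{T_i})\Big\}^2\le\mathbb E\Big\{\sigma^2\|W\|^2+\frac{r^2}p\|X^\top W\|^2+\sigma^2\sum_{k,l}\sup_{\ell\ge2}|W^{k\top}C_\ell W^l|\Big\}.$$
*In (F), moreover, $\mathbb E\sup_{\ell\ge2}\|C_\ell\|^2\to0$.*

#### S2.2.2 Main proof of Theorem 2

Lemmas 1 and 3 give the lower bound.

For the upper bound, apply Lemma 7 to the weights $\omega_j$ in arm $k$. Procedure M is rotation invariant in law, as the lemma requires. By (S.1), Lemma 5 and $m/p\to0$, the last term in that lemma is $o(m)$. Hence, uniformly over arms and distributions,
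$$\frac m{\sigma^2}\,\mathbb E(\hat\mu_k-\mu_k)^2\le\frac{\int_0^1\omega^2dt+\gamma\lambda c^2}{(\int_0^1\omega\,dt)^2}+o(1).$$
Here $\omega^2dt=2\gamma s\varphi^2(1-\varphi)^{-2}ds$. By (3.2), the numerator equals $\mathcal E$ and the denominator equals $\mathcal E^2$. Summing over $k$, and using $\|\Pi\|=1$ and $J/K\to1$, completes the proof. ∎

#### S2.2.3 Main proof of Theorem 3

*Lower bound.* For a fixed $B$, put $\xi_k=-a_k^\top B^\top Z$ with $Z\sim N(0,I_p)$. We claim that
$$\mathbb E\max_k\xi_k\le\kappa_K\|B\|_F\qquad(K=1,2).\tag{S.2}$$
For $K=1$ this is an equality. For $K=2$, the expected maximum is half the expected range. The range of three numbers is half the sum of their pairwise distances. Also $\sum_{k<l}\operatorname{Var}(\xi_k-\xi_l)=\tfrac92\|B\|_F^2$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\max_k\xi_k=\frac14\sqrt{\frac2\pi}\sum_{k<l}\operatorname{sd}(\xi_k-\xi_l)\le\frac{3\sqrt3}{4\sqrt\pi}\|B\|_F .$$

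Take $y_i=a_{T_i}$. For $i>J$, its mean given $\mathcal F_{i-1}$ and $x_i$ is $\eta$ times a point of the simplex. With $b=\|B_i\|_F$, which is bounded, (S.2) and fact (a) yield
$$\mathbb E(\|y_i-B_i^\top x_i\|^2\mid\mathcal F_{i-1})\le H(b)+o(1)\le1+\kappa s_i+(1+\kappa/s_i)b^2+o(1).$$
Lemma 4 gives $\mathbb E\mathcal I(z^*)\le n\mathcal E+o(n)$, and Lemma 1 applies.

*Upper bound.* Let $K$ be arbitrary and use Procedure F. For $i>J$, the vector $V_i^\top x_i$ is conditionally spherical, so $T_i$ is uniform given the past. The matrix $\mathbb E(V_i^\top x_ia_{T_i}^\top\mid\mathcal F_{i-1})$ commutes with the symmetries of the simplex and is therefore scalar. Its trace is $-\nu_p\kappa\sqrt K$. The part of $x_i$ orthogonal to $V_i$ has mean zero given $V_i^\top x_i$ and the past. Thus, given $\mathcal F_{i-1}$,
$$\mathbb Ea_{T_i}=0,\qquad \mathbb Ea_{T_i}a_{T_i}^\top=I/K,\qquad \mathbb Ex_ia_{T_i}^\top=-\nu_p\kappa V_i/\sqrt K.\tag{S.3}$$

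Put $\Omega=(I+XX^\top/z^*)^{-1}$ and $N=n^{-1}(\mathbf 1,A)^\top\Omega(\mathbf 1,A)$. To identify the limit of $N$, fix $(h_0,h)$ and consider the scalar targets $y_i=h_0+h^\top a_{T_i}$. For any bounded $\mathcal F_{i-1}$-measurable vector $b$, (S.3) gives
$$\mathbb E\{(y_i-b^\top x_i)^2\mid\mathcal F_{i-1}\}\le h_0^2+(1+\kappa s_i)\|h\|^2/K+(1+\kappa/s_i)\|b\|^2+o(1).$$
By Lemma 4, the quadratic form of $N$ at $(h_0,h)$ is at most $h_0^2+\mathcal E\|h\|^2/K+o_1(1)$.

Every subsequential weak limit of the bounded matrix $N$ is therefore dominated by $\operatorname{diag}(1,\mathcal EI/K)$. By Lemma 6, its lower $K\times K$ block has trace $\mathcal E$. That block must then equal $\mathcal EI/K$, and the off-diagonal block must vanish.

Let $n_k$ be the size of arm $k$. Then
$$\|N^{-1}\|\le C(1+\|X\|^2/z^*)\,n/\min_kn_k .$$
Each $n_k-1$ is binomial with parameters $n-J$ and $1/J$. Together with fact (b), this shows that $\|N^{-1}\|$ is bounded in $L^2$. So the lower block of $N^{-1}$ converges in $L^1$ to $(K/\mathcal E)I$.

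Write $\mu_k=\bar\mu+a_k^\top\vartheta$, so that $\mathcal R=n\mathbb E\|\hat\vartheta-\vartheta\|^2/(K^2\sigma^2)$. Profiling out $\beta$ shows that our estimator is generalized least squares with weight matrix $\Omega$. Each coordinate of $\hat\vartheta-\vartheta$ has the form $\sum_iW_i(Y_i-\mu_{T_i})$. Its weights are rotation invariant, and $\|W\|^2+\|X^\top W\|^2/z^*$ is the corresponding diagonal entry of $N^{-1}/n$.

The last term in Lemma 7 is at most $J\sigma^2\mathbb E(\|W\|^2\sup_{\ell\ge2}\|C_\ell\|)=o(1/n)$. Since $r^2/p\sim\sigma^2/z^*$, we obtain $\mathcal R\le1/\mathcal E+o(1)$, uniformly over distributions. ∎

#### S2.2.4 Proof of lemmas

**Proof of Lemma 1.** Assignment probabilities depend only on observed data, so they cancel from the posterior. Put $z=p\sigma^2/r_0^2$. The posterior of $\mu$ is Gaussian with covariance $\sigma^2(I+M)^{-1}$, where $M$ is as follows.

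- In (F), $M=\mathbf T^\top(I+XX^\top/z)^{-1}\mathbf T$, with $\mathbf T$ the matrix of arm indicators.
- In (M), $M$ is diagonal with entries $\mathbf 1^\top(I+X_kX_k^\top/z)^{-1}\mathbf 1$.

In both cases $\operatorname{tr}\Pi M=(K/J)\mathcal I(z)$. By the Cauchy–Schwarz inequality,
$$\frac mK\operatorname{tr}\{\Pi(I+M)^{-1}\}\ge\frac{mK}{K+\operatorname{tr}\Pi M}=\frac1{1/m+\mathcal I(z)/n}.$$

It remains to restrict the prior to the parameter space. Let $\delta$ be the posterior probability that some slope has norm above $r$. Then $\mathbb E\delta\le Je^{-p/C}\to0$. Let $\xi$ be normal with variance $v$, let $b$ be a constant, and let $\mathcal A$ be an event of probability $1-\delta$. Integrating tail probabilities gives
$$\mathbb E\{(\xi-b)^21_{\mathcal A}\}\ge v\,\psi(\delta),\qquad \psi(\delta)=\int_0^\infty\{\mathbb P(Z^2>y)-\delta\}_+\,dy,$$
where $Z$ is standard normal. Note that $\psi(\delta)\uparrow1$ as $\delta\downarrow0$.

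Apply this under the posterior to an orthonormal basis of contrasts. The worst-case risk is then at least
$$\mathbb E\frac{\psi(\delta)}{1/m+\mathcal I(z)/n}\ge\frac{\{\mathbb E\sqrt{\psi(\delta)}\}^2}{1/m+\mathbb E\mathcal I(z)/n}.$$
The ridge representation gives $\mathcal I(z)\le(z/z^*)\mathcal I(z^*)$ for $z\ge z^*$. The lower limit of the risk is thus at least $r_0^2/(r^2e)$. Let $r_0\uparrow r$. ∎

**Proof of Lemma 2.** Comparison with $B=0$ gives the norm bound. The recursive least squares identity gives
$$F_i(z_i)-F_{i-1}(z_i)=\tilde w_i\|y_i-B_i^\top x_i\|^2.$$
Also $F_{i-1}'(z)=\|B(z)\|_F^2$, where $B(z)$ is the minimizer. By diagonalization, $\|B(z)\|_F$ decreases in $z$ and $z\|B(z)\|_F$ increases. Integrate over $[z_i,z_{i-1}]$ and sum over $i$. ∎

**Proof of Lemma 3.** Apply Lemma 2 within each arm, with penalty $z_j=mL^2\zeta(j/m)$ for its $j$th patient. Before a new patient $x$ arrives, each unfilled arm has a ridge vector $b_k$, and $L\|b_k\|\le(\gamma\lambda)^{-1/2}$. Let $P_k$ project onto the span of that arm's earlier covariates. With $0/0=0$, put
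$$R_1=\Big(\max_k\frac{|b_k^\top x|}{L\|b_k\|}-1\Big)_+,\qquad R_2=\max_k\frac{\|P_kx\|^2}p .$$
Given the past, fact (a) gives $\mathbb P(R_1>y)\le2e^{-L^2y}$ and $\mathbb ER_2\le C(m+\log J)/p=o(1)$.

Suppose that the patient becomes the $j$th member of arm $k$, and put $b=L\|b_k\|$. The resolvent dominates $(I-P_k)/z_j$, and $(1+p/z_j)^{-1}=w(j/m)+o(1)$ uniformly in $j$. Whichever arm is chosen,
$$\tilde w\,(1-b_k^\top x)^2\le w(j/m)(1+b)^2+C(R_1+R_1^2+R_2)+o(1).$$
Since $(1+b)^2\le1+s+(1+1/s)b^2$ and $w$ decreases, (3.1) gives
$$w(j/m)(1+b)^2\le m\int_{(j-1)/m}^{j/m}w(1+s)\,dt+\Delta_j\|b_k\|^2 .$$
The last term cancels against the penalty term in Lemma 2, up to $o(m)$ per arm. Indeed, $\max_j(1-\theta_j)\to0$ and $\sum_j\Delta_j/L^2=O(m)$. Sum over patients and take expectations. ∎

**Proof of Lemma 4.** At $(t,\zeta(t))$, the root in fact (c) is $\tau=1/w-1$, and $-\partial\tau/\partial\zeta=1/(w^2D)$. We have $\|G_i\|\le C/n$, and $G_i$ is independent of $x_i$. Facts (a) and (c) give
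$$\tilde w_i-w_i\to0,\qquad n\tilde w_i^2\,x_i^\top G_i^2x_i-1/D_i\to0\tag{S.4}$$
in $L^2$, uniformly in $i$. To see the uniformity, note that these variables are bounded and that any sequence of indices has a subsequence on which $i/n$ converges.

The matrices $B_i$ are bounded, so $\|y_i-B_i^\top x_i\|$ has bounded conditional moments of every order. In Lemma 2 we can therefore replace $\tilde w_i$ by $w_i$ at cost $o_1(n)$. Replacing each squared residual by its conditional mean leaves a martingale with variance $O(n)$.

Finally, $\theta_i\to1$ uniformly and $\sum_i\Delta_i=O(n)$. By monotonicity, $\Delta_{i+1}\le w_i(1+\kappa/s_i)\le\Delta_i$. Hence
$$\sum_{i\le n}|\Delta_i-w_i(1+\kappa/s_i)|+\sum_{i<n}|\Delta_{i+1}-w_i(1+\kappa/s_i)|\le\Delta_1=O(\sqrt n).\tag{S.5}$$
This proves the lemma. ∎

**Proof of Lemma 5.** *Step 1: the coupling.* Given the past, $\tilde x$ has density $g$. The pair (arm, $\tilde x$) can therefore be generated by choosing an open arm uniformly and then choosing a uniform point in its cap. It follows that the sequences $(\tilde x_{kj})_{j\le m}$ are independent across arms. They are also independent of the order of arms within blocks. Each direction $v_k$ is uniform, by rotation invariance.

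For fixed $x$, the numerator of $g(x)$ is thus binomial with parameters $|\mathcal O|$ and $\pi_J$. The probability of substitution is $\tfrac12\mathbb E\int|g-1|$, which is at most $(|\mathcal O|\pi_J)^{-1/2}$. Its average over a block is at most $2/\log J$. By symmetry, the number $N_k$ of substitutions in arm $k$ has $\mathbb EN_k=o(m)$. Since $N_k\le m$, also $\mathbb EN_k^2=o(m^2)$.

*Step 2: the running sum.* A coordinate of $x$ has density proportional to $(1-y^2/p)^{(p-3)/2}$, with normalizing constant tending to $(2\pi)^{-1/2}$. Since $L^2=o(p)$, its tail beyond $(1-\epsilon)L$ is at least $J^{-(1-\epsilon)^2+o(1)}$. This exceeds $\pi_J$ for large $J$. Hence $\gamma_n=p/(mu^2)$ satisfies $\limsup\gamma_n\le\gamma$.

Let $h_j$ be $\|S_k\|^2/(mp)$ after block $j$. Membership of the cap gives, surely,
$$h_j\le h_{j-1}+m^{-1}\big\{\omega_j^2-2\omega_j\sqrt{h_{j-1}/\gamma_n}\big\}.$$
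By (3.1), the function $h=\zeta^2s^2/\gamma$ satisfies $h(0)=0$ and $h'=\omega^2-2\omega\sqrt{h/\gamma}$.

Put $d_j=h_j-h(j/m)$. If $d_{j-1}\ge0$, then $d_j\le d_{j-1}+o(1/m)$, uniformly. Otherwise $d_j\le C/m$. Therefore $h_m\le h(1)+o(1)=\gamma\lambda^2c^2+o(1)$.

*Step 3: the actual patients.* There are $J^m=e^{O(p)}$ ways to choose one patient from each block. Fact (b) and a union bound give $\mathbb E\|X_k\|^4\le Cp^2$. The matrix $\tilde X_k$ with rows $\tilde x_{kj}^\top$ has density at most $\pi_J^{-m}=e^{O(p)}$ relative to independent uniform rows, so it satisfies the same bound. Thus
$$\mathbb E\Big\|\sum_j\omega_j(x_{kj}-\tilde x_{kj})\Big\|^2\le C\,\mathbb E\{N_k(\|X_k\|^2+\|\tilde X_k\|^2)\}=o(mp).$$
With Step 2, this proves the first assertion.

For the second, let $P$ project onto the span of $x_{k1},\dots,x_{k,j-1}$. Then
$$\sum_{j'<j}(x_{kj}^\top x_{kj'})^2\le\|X_k\|^2\|Px_{kj}\|^2.$$
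The projection is determined before block $j$. Bound $\|Px_{kj}\|^2$ by its maximum over the patients of that block. By fact (a), the expectation of the right side is at most $Cp(m+\log J)=o(p^2)$. Sum over $j$. ∎

**Proof of Lemma 6.** The matrix $\sum_{j<i}x_ja_{T_j}^\top$ has rank $K$ almost surely at $i=J+1$. It can lose rank later only if the next covariate vector lies in its column space, which has probability zero. So $V_i$ is well defined. The identities (S.3) were derived directly from the design, and we use them here.

Put $Q_i=B_i^\top B_i$ and $\varepsilon_i=a_{T_i}-B_i^\top x_i$. The rank-one update and the resolvent identity give
$$B_i^+=B_i+\tilde w_iG_ix_i\varepsilon_i^\top,\qquad B_{i+1}=B_i^++\Delta_{i+1}G_{i+1}B_i^+ .$$

The first update changes $Q_i$ by
$$\tilde w_i(B_i^\top G_ix_i\varepsilon_i^\top+\varepsilon_ix_i^\top G_iB_i)+\tilde w_i^2(x_i^\top G_i^2x_i)\,\varepsilon_i\varepsilon_i^\top .$$
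This is $O(1/n)$ in $L^2$. By (S.4), we may replace the two scalar factors by $w_i$ and $1/(nD_i)$ at cost $o_1(1/n)$. Passing to conditional means then leaves a martingale of $L^2$ size $O(n^{-1/2})$. By (S.3), up to $o(1)$,
$$\mathbb E(x_i\varepsilon_i^\top\mid\mathcal F_{i-1})=-B_i-\frac{\kappa V_i}{\sqrt K},\qquad \mathbb E(\varepsilon_i\varepsilon_i^\top\mid\mathcal F_{i-1})=\frac IK+\frac{2\kappa Q_i^{1/2}}{\sqrt K}+Q_i.\tag{S.6}$$

For the second update, note that
$$G_{i+1}=G_i-\tilde w_iG_ix_ix_i^\top G_i+O(\Delta_{i+1}/n^2).$$
In $L^2$, $\|B_i^\top G_ix_i\|=O(1/n)$ and $\|B_i^+-B_i\|=O(n^{-1/2})$. Also $\Delta_{i+1}=O(\sqrt n)$. The second update therefore adds $2\Delta_{i+1}B_i^\top G_iB_i$, with an $L^1$ error of order $\Delta_{i+1}n^{-3/2}$. These errors sum to $o(1)$. By (S.5), we may replace $\Delta_{i+1}$ by $w_i(1+\kappa/s_i)$.

Put $R_i=Q_i^{1/2}-s_iI/\sqrt K$ and $\Theta_i=Q_i-s_i^2I/K$. Combine the two updates, use $B_i=V_iQ_i^{1/2}$, and subtract the integrated equation $(s^2)'=H/D$. Uniformly in $j$,
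$$\Theta_j=\sum_{J<i<j}\Big\{\frac{w_i\kappa}{s_i}\big(B_i^\top G_iV_iR_i+R_iV_i^\top G_iB_i\big)+\frac{2\kappa R_i/\sqrt K+\Theta_i}{nD_i}\Big\}+o_1(1).$$
Comparing eigenvalues gives $\|R_i\|^2\le\|\Theta_i\|$ and $s_i\|R_i\|/\sqrt K\le\|\Theta_i\|$. Hence $\|B_i\|\|R_i\|\le2\|\Theta_i\|$, and
$$\mathbb E\|\Theta_j\|\le o(1)+C\sum_{i<j}\frac{\mathbb E\|\Theta_i\|}{ns_i}.$$
Because $s(t)\asymp\sqrt t$, the sum $\sum_i(ns_i)^{-1}$ is bounded. The discrete Gronwall inequality proves the first assertion.

Substituting this assertion and (S.6) into Lemma 4 gives
$$\mathcal I(z^*)/n=\int_0^1w\{H(s)-(1+\kappa/s)s^2\}\,dt+o_1(1)=\mathcal E+o_1(1).\qquad∎$$

**Proof of Lemma 7.** Put $f_k(x)=\mathbb E(e_k\mid x)$. This function has no harmonic component of degree zero or one. Given the covariates, assignments and weights, the observed terms $e_k-f_k(x)$ are centred and independent across patients.

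Take this conditional expectation first. Then average over a Haar rotation of the covariates, which leaves the joint law unchanged. By fact (d), different degrees are uncorrelated, and there are three contributions.

- The linear part contributes at most $r^2\|X^\top W\|^2/p$.
- The diagonal residual terms contribute at most $\sigma^2\|W\|^2$.
- The off-diagonal residual terms contribute $\sum_{k,l}\sum_{\ell\ge2}\langle f_{k,\ell},f_{l,\ell}\rangle W^{k\top}C_\ell W^l$.

Since $\sum_\ell|\langle f_{k,\ell},f_{l,\ell}\rangle|\le\sigma^2$, the inequality follows.

In (F), (S.1) gives $\mathbb E\sup_{\ell\ge3}\|C_\ell\|_F^2=O(n^2/p^3)\to0$. For $\ell=2$, expand $\mathbb E\operatorname{tr}C_2^4$ over closed walks of length four. A walk with four distinct vertices contributes $d_2^{-3}$, by fact (d). There are $O(n^3)$ other walks, and each contributes $O(p^{-4})$ by (S.1) and Hölder's inequality. Hence $\mathbb E\|C_2\|^4=O(n^4/p^6+n^3/p^4)\to0$. ∎

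### S2.3 Proof of Corollary 4

*Part 1.* Under CR the assignments are independent of the covariates. In (F), $\mathbb Ea_{T_i}^\top a_{T_j}=-1/(n-1)$ for $i\ne j$, so $\mathbb E\mathcal I(z^*)=\mathbb E\operatorname{tr}\Omega+O(1)$. Each diagonal entry of $\Omega$ has the law of $\tilde w_n$, which tends to $w_*$.

In (M), the off-diagonal entries of $(I+X_kX_k^\top/z^*)^{-1}$ have mean zero, by changing the sign of one row. The diagonal entries are at most $w_*+o_1(1)$, by the projection bound in the proof of Lemma 3. In both regimes Lemma 1 applies with $e=w_*$.

*Part 2.* Since $w\ge w_*$ and $s>0$ for $t>0$, (3.2) gives $\mathcal E>w_*$. In (M), the integrand $w(1+s)=\varphi(0)/(1+s)$ is below one. In (F),
$$\mathcal I(z^*)=n-\operatorname{tr}\{B_n^{+\top}(X^\top X+z^*I)B_n^+\}\le n-z^*\|B_n^+\|_F^2 .$$
Lemma 6 then gives $\mathcal E\le1-\gamma\lambda c^2<1$.

*Part 3.* Here $w_*=\lambda/(1+\lambda)$, $c\le w_*^{-1/2}-1$ and $dt=2\gamma s\,ds/\{H(1-\varphi)^2\}$. Hence
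$$\gamma c^2/H(c)\le1\le\gamma c^2/\{1-\varphi(0)\}^2 .$$
As $\gamma\to\infty$, the first inequality gives $c\to0$, and so $\mathcal E\to w_*$. As $\gamma\downarrow0$, the second gives $\varphi(0)\to1$. For each fixed $\epsilon>0$, the time spent with $s\ge\epsilon$ is $O(\gamma)$. Thus $\mathcal E=\int_0^1\varphi(0)(1+s)^{-1}dt\to1$.

*Part 4.* We have $w_*>1-\gamma$ and $1-w_*=\gamma w_*/(w_*+\gamma\lambda)\sim\gamma$. The condition $\varphi(0)<1$ forces $c=O(\gamma)$. Put $\epsilon=1-\varphi(0)$. Uniformly on $[0,c]$,
$$1-\varphi(s)\sim\epsilon+2\kappa s,\qquad dt\sim\frac{2\gamma s\,ds}{(\epsilon+2\kappa s)^2},\qquad 1-\varphi(s)(1+\kappa s)\sim\epsilon+\kappa s .$$
In particular $\epsilon+2\kappa c\sim\gamma$. Since $\int dt=1$,
$$1\le\{1+o(1)\}\frac{\gamma}{2\kappa^2}\log\frac{\epsilon+2\kappa c}{\epsilon}.$$
Hence $\epsilon=o(\gamma^2)$ and $c\sim\gamma/(2\kappa)$. It follows that
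$$1-\mathcal E\sim\epsilon+\kappa\int_0^1s\,dt\sim\frac{\gamma c}{2\kappa}\sim\frac{\gamma^2}{4\kappa^2}.\qquad∎$$
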